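# Correlated Multiarmed Bandit Problem: A Corrected Regret Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Srivastava, Reverdy and Leonard on the regret of the correlated upper credible limit (UCL) algorithm. The theorem is false as stated, even when the prior mean is exactly right. We give a short, elementary proof of a corrected bound for the same algorithm, priors and parameters. It has a smaller logarithmic term and one extra constant, which is independent of the horizon, the mean rewards and the prior mean. In particular, the original inequality holds for every instance once the horizon is large enough.

## 1. Introduction

In a multiarmed bandit (MAB) problem, an agent repeatedly samples one of several arms with unknown mean rewards. Its performance is governed by how often it selects suboptimal arms. A correlated prior lets a sample from one arm inform the agent about the others.

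Lai and Robbins [2] showed that logarithmically many suboptimal selections are unavoidable for uniformly good policies. Auer *et al.* [3] proved finite-time logarithmic upper bounds by a counting argument that we also use. Kaufmann *et al.* [4] proposed ranking arms by posterior quantiles, and Reverdy *et al.* [5] developed the Gaussian version, the UCL algorithm.

Srivastava *et al.* [1] introduced the correlated UCL algorithm. Their main result, [1, Theorem 8], bounds its expected number of suboptimal selections. Its proof treats the posterior mean as Gaussian although the sample counts depend on the rewards, and its last step drops the correlation factor from the exploration bonus. The same authors later corrected a concentration argument in related work on uninformative priors ([5, Appendix G], [6]). We know of no earlier correction or alternative proof of [1, Theorem 8].

Our tools have well-known precedents. Measuring the estimation error in the precision norm is standard for linear bandits; see Abbasi-Yadkori *et al.* [7]. Magureanu *et al.* [8] bound a sum of deviations over all arms, and our Lemma 3 is a simple Gaussian analogue, proved by the usual peeling into geometric blocks. Our second counterexample combines the negative bias of optimistic sampling [9] with the idea of accumulating bias over many coordinates, which Hamidi and Bayati [10] used against Thompson sampling.

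This note makes two contributions.

First, we prove a corrected form of [1, Theorem 8]. One random variable, defined without reference to the algorithm, controls the errors at all arms. This replaces the covariance recursions, the bias and variance estimates, and the case distinctions of [1]. Beyond elementary Gaussian facts, we use only Lévy's maximal inequality.

Second, we show that the uncorrected statement is false, so it cannot be proved at full strength. Each of the two faulty steps leads to its own counterexample.

Section 2 recalls the algorithm and the claimed bound. Section 3 contains the regret analysis, Section 4 the counterexamples, and Section 5 our conclusions.

## 2. MAB Problem and Correlated UCL Algorithm

### 2.1. The MAB problem

There are $N$ arms with mean rewards $\boldsymbol m=(m_1,\dots,m_N)$. Let $i^*$ be an optimal arm and let $\Delta_i=m_{i^*}-m_i$. Rewards are Gaussian with known variance $\sigma_s^2$. We measure them in units of $\sigma_s$, so that $\sigma_s=1$. This changes neither the algorithm's choices nor the bound of [1].

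The $k$-th sample from arm $j$ is $m_j+\xi_{jk}$, where the $\xi_{jk}$ are independent standard normal variables. Put $S_j(k)=\xi_{j1}+\dots+\xi_{jk}$ and $S_j(0)=0$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. For $z\ge0$,

$$\varphi(z+1)\le 1-\Phi(z)\le \tfrac12e^{-z^2/2}.\tag{1}$$

### 2.2. The correlated UCL algorithm

The prior is Gaussian with mean $\boldsymbol\mu_0$ and positive definite covariance $\Sigma_0=\Lambda_0^{-1}$. Let $k_j(t)$ be the number of samples from arm $j$ before round $t$. At the start of that round, the posterior precision, covariance and mean satisfy

$$\Lambda(t)=\Lambda_0+\operatorname{diag}(k_j(t)),\qquad \Sigma(t)=\Lambda(t)^{-1},\qquad \Lambda(t)(\boldsymbol\mu(t)-\boldsymbol m)=\boldsymbol y+\boldsymbol s(t),\tag{2}$$

where $\boldsymbol y=\Lambda_0(\boldsymbol\mu_0-\boldsymbol m)$ and $s_j(t)=S_j(k_j(t))$. Let $\sigma_j^2(t)$ and $\rho_{jl}(t)$ be the posterior variances and correlations, and put $r_j(t)=\sum_{l=1}^N\rho_{jl}^2(t)$.

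The parameters are $\nu\in(0,1]$, $a>0$ and $K>1$; the last condition makes the quantile below finite. The *initialization phase* samples an arm of largest variance as long as some variance exceeds $1/\nu$. Afterwards, round $t$ selects an arm maximizing

$$Q_j(t)=\mu_j(t)+\sigma_j(t)\sqrt{r_j(t)}\,z_t,\qquad z_t=\Phi^{-1}\Big(1-\frac1{Kt^a}\Big).$$

Ties are broken arbitrarily. As in [1], $n_i(T)$ counts the selections of arm $i$ after initialization, up to and including round $T$.

### 2.3. The claimed bound

Fix constants with

$$c_2>0,\qquad \frac1{c_1}=1+\frac1{c_2},\qquad ac_1>\frac43.\tag{3}$$

In [1], $c_2=(1-\epsilon)/\delta^2$, where $\epsilon\in(0,1)$ and $\delta^2$ is the ratio of sampling variance to prior variance. We allow any $c_2>0$. Define

$$\delta_j^2=(\Lambda_0)_{jj},\qquad \beta_j=\sqrt{\frac{1+\delta_j^2}{\nu}}\sum_{k,l}|(\Lambda_0)_{kl}|\,|\mu_{0,l}-m_l|.$$

By the Schur complement formula, $\delta_j^2$ is the quantity $\delta^2_{j\text{-cond}}$ of [1]. Theorem 8 of [1] asserts that each suboptimal arm $i$ satisfies

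$$\mathbb E[n_i(T)]\le\eta_i+\hat n_i,\tag{4}$$

where

$$\eta_i=\max\Big\{1,\Big\lceil\frac{8\log(KT^a)}{\Delta_i^2}-\nu\Big\rceil\Big\},$$

$$\hat n_i=\max\Big\{e^{\frac{2\beta_{i^*}^2\delta_{i^*}^2}{3a\nu(1+\delta_{i^*}^2)}},\,e^{\frac{2\beta_{i^*}^2}{3a}}\Big\}+e^{\frac{2\beta_i^2}{3a}}+\frac{3ac_1}{3ac_1-4}\,e^{\frac{c_2\beta_i^2}{2}}.$$

The appendix of [1] has $\beta_{i^*}$ instead of $\beta_i$ in one half of the last term. Our results apply to both versions.

## 3. Regret Analysis for the Correlated UCL Algorithm

We measure the error in the prior and the noise in the rewards by

$$\beta=\frac{\|\boldsymbol y\|_1}{\sqrt\nu}\le\min_j\beta_j,\qquad V_t=\sum_{j=1}^N\max_{1\le k\le t}\frac{S_j(k)^2}{k}.$$

The variable $V_t$ does not depend on which arms are selected. We omit the argument $t$ when the round is fixed.

**Lemma 1** (***Variances and correlations***). *In every round $t$ after initialization, each arm $j$ satisfies*

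1. $\sigma_j^{-2}(t)\ge\nu+n_j(t-1)$;
2. $1\le r_j(t)\le1+N\delta_j^2\sigma_j^2(t)$.

*Proof.* The Cauchy–Schwarz inequality, with its equality case, gives

$$\sigma_j^{-2}=\min\{\boldsymbol x^\top\Lambda\boldsymbol x: x_j=1\}.\tag{5}$$

Hence no sample decreases $\sigma_j^{-2}$, and each sample from arm $j$ increases it by at least one. Since $\sigma_j^{-2}\ge\nu$ when initialization ends, this proves the first statement, which also appears in [1, Lemma 7]. It also shows that $\sigma_j^{-2}\ge k_j$.

For $l\ne j$, the posterior variance of coordinate $j$ given coordinate $l$ is at least its variance given all other coordinates. Thus

$$\sigma_j^2(1-\rho_{jl}^2)\ge\frac1{\Lambda_{jj}}=\frac1{\delta_j^2+k_j}\ge\frac{\sigma_j^2}{1+\delta_j^2\sigma_j^2}.$$

Therefore $\rho_{jl}^2\le\delta_j^2\sigma_j^2$. Sum over $l\neq j$ and add $\rho_{jj}^2=1$. ∎

**Lemma 2** (***Estimation error***). *In every round $t$ after initialization, each arm $j$ satisfies*

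$$|\mu_j(t)-m_j|\le\sigma_j(t)\big(\beta+\sqrt{V_t}\big).$$

*Proof.* Let $\boldsymbol e=\boldsymbol\mu-\boldsymbol m$ and $R=(\boldsymbol e^\top\Lambda\boldsymbol e)^{1/2}$. By (5) and Lemma 1, $|e_j|\le\sigma_jR\le R/\sqrt\nu$. By (2) and Cauchy–Schwarz,

$$R^2=\boldsymbol e^\top\boldsymbol y+\boldsymbol e^\top\boldsymbol s\le\beta R+\Big(\sum_jk_je_j^2\Big)^{1/2}\Big(\sum_{j:k_j>0}\frac{s_j^2}{k_j}\Big)^{1/2}\le R\big(\beta+\sqrt{V_t}\big).$$

Hence $R\le\beta+\sqrt{V_t}$. ∎

**Lemma 3** (***Noise***). *For every $t\ge1$, $\;\mathbb E[e^{3V_t/7}]\le(14+112\log t)^N$.*

*Proof.* By independence it suffices to treat one arm. Partition $\{1,\dots,t\}$ by the intervals $[(8/7)^l,(8/7)^{l+1})$, $l\ge0$. There are at most $1+8\log t$ nonempty blocks. In a block $B$ with largest element $q$, every $k$ is at least $7q/8$.

Lévy's inequality for sums of independent symmetric variables [11, Proposition 2.3] states that $\mathbb P(\max_{k\le q}|S(k)|>x)\le2\,\mathbb P(|S(q)|>x)$. Therefore

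$$\mathbb E\max_{k\in B}e^{\frac37\frac{S(k)^2}{k}}\le\mathbb E\max_{k\le q}e^{\frac{24}{49}\frac{S(k)^2}{q}}\le2\,\mathbb E\,e^{\frac{24}{49}\frac{S(q)^2}{q}}=2\Big(1-\frac{48}{49}\Big)^{-1/2}=14.$$

Summing over the blocks proves the claim. ∎

For $t\ge2$, put $\zeta_t=\Phi^{-1}(1-t^{-a})$, so that $0<\zeta_t\le z_t$. Define

$$\Gamma_N=1+\sum_{t\ge2}(14+112\log t)^N e^{-3c_1\zeta_t^2/8}.$$

By (1), $\zeta_t^2\sim2a\log t$. The summand is thus $t^{-3ac_1/4+o(1)}$, and the series converges by (3). Its value depends only on $N$, $a$ and $c_1$.

**Theorem 4** (***Corrected regret bound***). *Assume (3), and let $M_i=N\delta_i^2+\Gamma_N^7$. For every prior, every suboptimal arm $i$ and every $T\ge1$, the correlated UCL algorithm satisfies*

$$\mathbb E[n_i(T)]\le\tfrac{15}{16}\eta_i+N\delta_i^2+1+\Gamma_Ne^{3c_2\beta^2/7}\le\tfrac{15}{16}\eta_i+\hat n_i+M_i.\tag{6}$$

*In particular, (4) holds whenever $\eta_i\ge16M_i$, and hence for all sufficiently large $T$.*

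*Proof.* See Appendix A. ∎

**Remark 5** (***Size of the correction***). The constant $M_i$ does not depend on $T$, $K$, $\nu$, $\boldsymbol m$ or $\boldsymbol\mu_0$. The dependence on the accuracy of the prior claimed in [1] is therefore preserved. However, $M_i$ grows quickly with $N$. The inequality $x^N\le N!\,\varepsilon^{-N}e^{\varepsilon x}$, for a small fixed $\varepsilon>0$, gives $\Gamma_N\le C^NN!$ with $C=C(a,c_1)$. □

**Remark 6** (***Uncorrelated priors***). Suppose that $\Sigma_0=\sigma_0^2I$ and there is no initialization. Then $r_j=1$, and Lemma 1 holds with $\nu=\sigma_0^{-2}$. Lemmas 2 and 3 apply to each arm separately, with $N=1$ and with $b_j=|m_j-\mu_{0,j}|/\sigma_0$ in place of $\beta$. Appendix A uses the error bound only at $i$ and $i^*$, so it gives

$$\mathbb E[n_i(T)]\le\tfrac{15}{16}\eta_i+1+\Gamma_1\big(e^{3c_2b_i^2/7}+e^{3c_2b_{i^*}^2/7}\big).$$

Here $\eta_i$ is that of the companion result [1, Theorem 3], and nothing depends on $N$. We do not recover the particular additive constants of that result. □

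## 4. Counterexamples

In both examples $\boldsymbol\mu_0=\boldsymbol m$, so every $\beta_j$ vanishes and $\hat n_i=2+3ac_1/(3ac_1-4)$. The first exploits the factor $\sqrt{r_i}$ in the bonus.

**Theorem 7** (***Failure of the claimed bound***). *Fix $K>2$, $a>0$ and $\nu\in(0,1]$. For every $T$ there is an instance with $N=O(T^2)$ arms, $\boldsymbol\mu_0=\boldsymbol m$, unit prior variances and all $\delta_j^2\le2$, in which an arm with $\Delta_i=1$ satisfies $\mathbb E[n_i(T)]\ge T/2$.*

*Proof.* See Appendix B. ∎

For these instances the right side of (4) is $8a\log T+O(1)$, so (4) is false. This includes the usual choice $K=\sqrt{2\pi e}$. It also does not matter whether $\delta^2$ in [1] is computed from marginal or conditional prior variances: $a=7$ and $\epsilon=1/2$ are admissible either way.

Since $r_i\le N$, one might try to repair (4) by multiplying $\eta_i$ by $N$. The second example rules this out, using the bias caused by adaptive sampling.

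**Theorem 8** (***No polynomial correction***). *Fix $a>0$ and $\nu=1$. For every large $N$ there are $K>2$ and an instance with $\boldsymbol\mu_0=\boldsymbol m$ and all $\delta_j^2\le N^4$ such that, at $T=\lceil\exp(N^{1/3})\rceil$, a suboptimal arm $i$ uncorrelated with all others satisfies*

$$\eta_i=O(N^5)\qquad\text{and}\qquad\mathbb E[n_i(T)]\ge T/2.$$

*Proof.* See Appendix C. ∎

**Remark 9** (***Necessity of a large constant***). The bounds (4) and (6) have additive terms that do not depend on $K$. By Theorem 8, no valid correction of this kind is polynomial in $N$ and $\max_j\delta_j$. The example takes $K$ exponentially large in $N$. For fixed $K>2$, Theorem 7 forces a correction of order at least $\sqrt N$. □

## 5. Conclusions and Future Directions

The regret bound claimed in [1] for the correlated UCL algorithm fails at finite horizons. It becomes true after adding a constant determined by the prior covariance, $a$ and $c_1$. The proof rests on a deterministic error bound and one exponential moment.

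Two questions remain. One is the best correction uniform in $K$, which for polynomially bounded $\delta_j$ lies between order $\exp(N^{1/3})$ and $\exp(O(N\log N))$. The other is whether a polynomial correction suffices when $K$ is fixed.

## Appendix A. Proof of Theorem 4

Call round $t$ *good* if $t\ge2$ and $\beta+\sqrt{V_t}\le\sqrt{7/8}\,z_t$, and *bad* otherwise.

*Good rounds.* Suppose arm $i$ is selected in a good round $t\le T$ after initialization. Lemma 2 and $r_{i^*}\ge1$ give

$$m_{i^*}\le Q_{i^*}\le Q_i\le m_i+\sigma_iz_t\big(\sqrt{7/8}+\sqrt{r_i}\big).$$

Put $x=\sigma_i^{-2}$, $D=N\delta_i^2$ and $H=\frac{15}{16}(\eta_i+\nu)$. By (1), $z_t^2\le2\log(KT^a)\le\Delta_i^2(\eta_i+\nu)/4$. Using $(u+v)^2\le2u^2+2v^2$ and Lemma 1, we obtain

$$x\le\frac{\eta_i+\nu}{4}\Big(\frac74+2+\frac{2D}{x}\Big)\le H\Big(1+\frac Dx\Big).$$

If $x>H$, the right side is at most $H+D$. So $x\le H+D$ in any case, and Lemma 1 yields $n_i(t-1)\le\frac{15}{16}\eta_i+D$. Each selection increases $n_i$ by one. Hence arm $i$ is selected in at most $\frac{15}{16}\eta_i+D+1$ such rounds.

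*Bad rounds.* If $t\ge2$ is bad, then Cauchy–Schwarz and $1/c_1=1+1/c_2$ give

$$\tfrac78c_1\zeta_t^2\le c_1\big(\beta+\sqrt{V_t}\big)^2\le c_2\beta^2+V_t.$$

(The second inequality is the form in which we need [1, Lemma 2].) By Markov's inequality and Lemma 3,

$$\mathbb P(t\text{ is bad})\le e^{3c_2\beta^2/7}\,(14+112\log t)^N e^{-3c_1\zeta_t^2/8}.$$

The expected number of bad rounds, including $t=1$, is therefore at most $\Gamma_Ne^{3c_2\beta^2/7}$. Adding the two counts proves the first inequality in (6).

For the second, put $E=e^{c_2\beta^2/2}$. Then $\Gamma_NE^{6/7}\le\max\{\Gamma_N^7,E\}\le\Gamma_N^7+E$, and $1+E\le\hat n_i$ because $\beta\le\min_j\beta_j$. ∎

## Appendix B. Proof of Theorem 7

Since $K>2$, we have $z_t\ge z_1>0$. Take

$$N=2+\big\lceil4T^2(1+3/z_1)^2\big\rceil,\qquad \boldsymbol\mu_0=\boldsymbol m=\big(0,\,-1,\,-z_T\sqrt N,\dots,-z_T\sqrt N\big).$$

Let all prior variances be one. Arm 1 is uncorrelated with the others, and any two of the remaining arms have covariance $1/2$. Then $\Sigma_0\succeq I/2$, so $\delta_j^2\le2$. The initialization phase is empty.

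Let $G$ be the event that $S_2(k)\ge-(k+1)$ for all $k$. By (1),

$$\mathbb P(G^c)\le\tfrac12\sum_{k\ge1}e^{-1-k/2}<\tfrac12.$$

We show by induction that on $G$ arm 2 is selected in every round $t\le T$. Suppose it was selected in all earlier rounds, and put $X=S_2(t-1)/t\ge-1$. Gaussian conditioning gives, for $j\ge3$,

$$\mu_2=-1+X,\qquad\mu_j=m_j+X/2,\qquad\Sigma_{2j}=1/(2t).$$

All posterior variances are at most one, so

$$\sigma_2^2r_2=\sum_j\frac{\Sigma_{2j}^2}{\sigma_j^2}\ge\frac{N-2}{4T^2}\ge(1+3/z_1)^2.$$

It follows that $Q_2\ge2+X+z_t$. On the other hand, $Q_1=z_t$, and $r_j\le N$ gives $Q_j\le X/2$ for $j\ge3$. Since $X\ge-1$, arm 2 is the unique maximizer. Thus $n_2(T)=T$ on $G$. ∎

## Appendix C. Proof of Theorem 8

*The instance.* Put $n=N-2$ and $\gamma=n^{-2}$, and choose $K$ so that $z_1=\sqrt n/30$. Then $\log K=O(n)$ by (1). For $u\ge0$ we have $1-\Phi(z_1+u)\le e^{-z_1u}(1-\Phi(z_1))$, and hence

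$$0\le z_T-z_1\le a\log T/z_1=o(1).$$

The arms are $i$, $i^*$ and auxiliary arms $j=1,\dots,n$, with

$$m_{i^*}=0,\qquad m_i=-\gamma,\qquad m_j=-z_1/\sqrt2.$$

Let $x_0,\dots,x_{n+1}$ be independent standard normal variables. The prior has mean $\boldsymbol m$, and its centered coordinates are $x_j$ at auxiliary arm $j$, $x_{n+1}$ at $i$, and $\gamma(x_0+\dots+x_n)$ at $i^*$. The corresponding diagonal entries of $\Lambda_0$ are $2$, $1$ and $n^4$. The initialization phase is empty, and $\eta_i=O(n^5)$.

*A likely event.* For $\kappa>0$, define

$$f_j=\begin{cases}\xi_{j1}/2,&\xi_{j1}<-\kappa,\\ (\xi_{j1}+\xi_{j2})/3,&\xi_{j1}>\kappa,\\ |\xi_{j1}|+|\xi_{j2}|,&\text{otherwise}.\end{cases}$$

As $\kappa\to0$, $\mathbb E f_j\to-1/(6\sqrt{2\pi})<-1/16$. Fix $\kappa$ with $\mathbb Ef_j<-1/16$. Let $G$ be the event that

$$S_i(k)\ge-z_1\sqrt k\ \text{ for all }k\le T,\qquad\max_{j\le n}(|\xi_{j1}|+|\xi_{j2}|)\le\log n,\qquad\sum_{j\le n}f_j\le-\frac n{16}.$$

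Union bounds for the first two conditions and the law of large numbers for the third give $\mathbb P(G)\to1$. We work on $G$, with $n$ large. The first condition implies $Q_i(t)\ge-\gamma$ for all $t\le T$, so an arm with index below $-\gamma$ is never selected.

*The indices.* Call a round *early* if, before it, $i^*$ has not been sampled and no auxiliary arm has been sampled more than twice. In an early round $t\le T$, an auxiliary arm with zero, one or two samples has, respectively,

$$(e_j,\sigma_j^2)=(0,1),\quad\big(\xi_{j1}/2,\ \tfrac12\big),\quad\big((\xi_{j1}+\xi_{j2})/3,\ \tfrac13\big),$$

where $e_j=\mu_j-m_j$. It is correlated only with $i^*$, and

$$\rho_{ji^*}^2=\frac{\sigma_j^2}{1+\sum_{l\le n}\sigma_l^2}\le\frac3n.$$

The same formula gives $r_{i^*}\le2$, and $\sigma_{i^*}^2\le\gamma^2(n+1)$. Uniformly over these rounds and arms,

$$Q_j=e_j+\big(\sigma_j-2^{-1/2}\big)z_1+o(1),\tag{7}$$

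$$Q_{i^*}\le\gamma\Big(\sum_{j\le n}e_j+z_T\sqrt{2n+2}\Big)\le o(1).\tag{8}$$

By (7), an auxiliary arm with two samples has index below $-\gamma$. So does one with a single sample and $\xi_{j1}<-\kappa$. Neither is selected in an early round.

*The optimal arm is not selected.* Suppose $i^*$ is selected in an early round $t\le T$. Then every $Q_j\le o(1)$ by (8). By (7), every auxiliary arm has been sampled, and those with $\xi_{j1}>\kappa$ have been sampled twice. Those with $\xi_{j1}<-\kappa$ have been sampled exactly once, because all previous rounds were early. Thus $e_j\le f_j$ for all $j\le n$, and (8) gives

$$Q_{i^*}\le\gamma n\Big(-\frac1{16}+\frac{\sqrt2}{30}+o(1)\Big)<-\gamma,$$

a contradiction.

By induction, in the first $T$ rounds $i^*$ is never selected and each auxiliary arm is selected at most twice. Therefore $\mathbb E[n_i(T)]\ge\mathbb P(G)(T-2n)\ge T/2$ for large $n$. ∎
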